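# On the size of totally unimodular extended formulations for mixed integer covers on bipartite graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex hull of the mixed integer vertex covers of a bipartite graph is a linear image of a polyhedron with a totally unimodular constraint matrix. The known formulations of this kind have pseudopolynomial size. We ask whether polynomial size can be reached with some other totally unimodular matrix, allowing any real right-hand side and any affine map.

The answer is negative. For infinitely many $n$ we give a series-parallel graph on $n$ nodes, with two integer variables and requirements of $O(\sqrt n)$ bits, for which every such formulation has at least $2^{n^{1/17}}$ inequalities. For forests, or for one integer variable, polynomial size suffices. The same lower bound holds for the convex hull of a certain network dual polytope and one point, which has an ordinary extended formulation of size $O(n)$. The proof turns any totally unimodular formulation with $N$ inequalities into a communication protocol with $O(\log^2N)$ bits.

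## 1 Introduction

Let $G=(U\cup V,E)$ be a bipartite graph with a rational requirement $b_{ij}$ on each edge, and let $I$ be a set of nodes. The *mixed integer vertex covers* of $G$ are the points of

$$S^{(G,I)}=\{x\in\mathbb R^{U\cup V}\mid x_i+x_j\ge b_{ij},\ ij\in E;\ \ x_i\in\mathbb Z,\ i\in I\}.$$

We write $k$ for the least common denominator of the requirements.

Conforti, Di Summa, Eisenbrand and Wolsey [5] and Conforti, Wolsey and Zambelli [6] describe $\mathrm{conv}(S^{(G,I)})$ by writing each variable as the average of $k$ new ones. The constraints on the new variables have a totally unimodular matrix. This proves that the formulation is exact, and it turns optimization over $S^{(G,I)}$ into one network problem. The price is a size proportional to $k$, which can be exponential in the length of the input.

We ask whether this price comes from the particular construction or from total unimodularity itself. *Is $\mathrm{conv}(S^{(G,I)})$ always an affine image of a polyhedron defined by a totally unimodular system of polynomial size?*

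The formulations of [5, 6] can be shortened when the variables take few fractional parts, as happens on trees. It is shown in [5] that exponentially many fractional parts may occur. This does not answer the question: in Section 2 we give sets with exponentially many fractional parts and small totally unimodular formulations.

Nor is there a computational obstruction. Zambelli [18] recently showed that one can optimize over $S^{(G,I)}$ in strongly polynomial time, using submodular function minimization. He asks whether the problem also reduces to a minimum cost flow on a network of polynomial size, which is the closest earlier question to ours. The closest lower bounds known to us are those of Fiorini and Pashkovich [10]. They concern formulations by uncapacitated flows, for other polytopes.

We show that the answer is negative as soon as one leaves the two known easy cases, forests and $|I|\le 1$. For infinitely many $n$, there is a series-parallel graph on $n$ nodes, with $|I|=2$ and $k\le 2^{\sqrt n}$, for which every totally unimodular formulation has at least $2^{n^{1/17}}$ inequalities (Theorem 14). The bound comes from a face that has an ordinary extended formulation of linear size. It is therefore caused by total unimodularity, and cannot be obtained from the extension complexity of that face.

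Section 2 contains the definitions and the positive cases. In Section 3 we prove a necessary condition for an arbitrary polyhedron to have a small totally unimodular formulation: a certain two-player game on its faces must have a short protocol. The game is of the type introduced by Karchmer and Wigderson [13], and the protocol rests on Seymour's decomposition theorem [16]. The use of linear programs to represent monotone Boolean functions, which underlies this step, is studied in [7].

In Section 4 we construct series-parallel sets whose game has no short protocol. The argument combines the thickness method of Raz and McKenzie [15], in the form given in [4], with an idea of Grigni and Sipser [12]: the adversary keeps a large set of partial inputs that are possible for both players.

Section 5 gives the main theorem and two consequences. First, adding one point to a totally unimodular polytope can force an exponential increase in the size of its totally unimodular formulations. Second, Zambelli's question has a negative answer for reductions to a fixed network in which the objective enters linearly, either in the costs or in the supplies and capacities.

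## 2 Totally unimodular formulations

A *TU formulation* of a polyhedron $P$ consists of a polyhedron

$$Q=\{\mu\mid A\mu\ge d,\ A'\mu=d'\},\qquad \begin{pmatrix}A\\A'\end{pmatrix}\ \text{totally unimodular},\tag{1}$$

and an affine map $\pi$ with $\pi(Q)=P$. Its *size* is the number of rows of $A$. The vectors $d,d'$ and the coefficients of $\pi$ are arbitrary real numbers.

**Example.** The system on the variables $\mu_i^t$ in [6, Theorem 3], with the map $x_i=\frac1k\sum_t\mu_i^t$, is a TU formulation of $\mathrm{conv}(S^{(G,I)})$ of size $k|E|$. Formulations by capacitated flows, and by the duals of such flows, are also TU formulations. ■

**Remark 1** *If $P$ has a TU formulation of size $N$, then every nonempty face of $P$ and every affine image of $P$ has one of size at most $N$.*

Indeed, the preimage of a face of $P$ is a face of $Q$, and is obtained by turning some inequalities of (1) into equations.

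**Remark 2** *If $|I|\le1$, or if $G$ is a forest, then $\mathrm{conv}(S^{(G,I)})$ has a TU formulation of size polynomial in the size of $G$.*

In the first case the convex hull is the linear relaxation, because the relaxation is invariant under adding a constant on $U$ and subtracting it on $V$. In the second case the relevant fractional parts are those of alternating sums of requirements along paths. There are at most $|U\cup V|^2$ of these, so [6, Remark 7] applies; see also [5].

It is convenient to work with difference constraints. The next remark is a version of the equivalence in [6, Section 3].

**Remark 3** *Let $X$ be defined by constraints $x_j-x_i\ge\gamma$ and by integrality of the variables in $I$. Take one edge $ij$ for each constraint and subdivide it, obtaining a bipartite graph $G$. For suitable requirements, each equal to $0$ or to one of the numbers $\gamma$, the set $\mathrm{conv}(X)$ is a projection of a face of $\mathrm{conv}(S^{(G,I)})$.*

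*Proof:* Let $h$ be the node subdividing the edge of $x_j-x_i\ge\gamma$. Impose $x_i+x_h\ge0$ and $x_j+x_h\ge\gamma$, and take the face on which all inequalities of the first kind are tight. $\square$

The following result shows that counting fractional parts gives no lower bound for TU formulations. Its proof uses the splitting of coefficients into powers of two, a known device for decision diagrams [1].

**Proposition 4** *Let $k\ge2$, and let $u_1,\dots,u_p,\beta\in[0,2]$ be multiples of $1/k$. The convex hull of*

$$\Big\{(\delta,z)\in\mathbb R^p\times\{0,1\}\ \Big|\ 0\le\delta\le u,\ \ \sum_{j=1}^p\delta_j=\beta+z\Big\}$$

*has a TU formulation of size $O(p^3\log^3k)$.*

*Proof:* Write each $ku_j$ as a sum of distinct powers of two, and split $k\delta_j$ into pieces with these upper bounds. There are $p'=O(p\log k)$ pieces, of sizes $v_1,\dots,v_{p'}$. By Remark 1 it suffices to treat the split set.

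At a vertex, every piece except possibly one, say $f$, is empty or full. For fixed $z$ and $f$, a set $T\not\ni f$ of full pieces is feasible exactly when

$$k(\beta+z)-v_f\le v(T)\le k(\beta+z).$$

Scan the pieces other than $f$ by nonincreasing size. After a piece of size $v$, the partial sum is a multiple of $v$, and the remaining pieces can add at most $p'v$. Unless the partial sum is within $p'v$ of one of the two bounds, either all its completions are feasible or none is. Merge the sums of the first kind and discard those of the second. This gives an acyclic digraph with $O(p'^2)$ arcs whose source-sink paths correspond to the feasible sets $T$.

Put the $2p'$ digraphs in parallel. The point associated with a path is a linear function of its incidence vector, and the path polytope of an acyclic digraph has a totally unimodular description. $\square$

In terms of the partial sums of the $\delta_j$, this set is defined by difference constraints. Take $k=2^{p-1}$, $\beta=1$, $u_p=2$, and $u_j=2^{j-1}/k$ for $j<p$. Then the partial sum $\delta_1+\dots+\delta_{p-1}$ takes all $k$ fractional parts at the vertices.

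## 3 From a formulation to a protocol

Two players, Alice and Bob, each hold an input and exchange bits according to a deterministic *protocol*. This is a binary tree. At each internal node one player sends a bit that depends on his or her input, and each leaf carries an answer. The *length* of the protocol is the depth of the tree. The input pairs that reach a node form a Cartesian product, called the *rectangle* of the node.

Let $g_0,g_1,\dots,g_p$ be affine functions that are nonnegative on a polyhedron $P$. The *face game* is the following.

- Alice holds a set $H\subseteq\{1,\dots,p\}$ such that $g_0$ vanishes on the face $\{x\in P\mid g_h(x)=0,\ h\in H\}$.
- Bob holds a point $x\in P$ with $g_0(x)>0$.
- They must find $h\in H$ with $g_h(x)>0$.

**Theorem 5** *Assume that $g_0,\dots,g_p$ all vanish at one point $x^0\in P$. If $P$ has a TU formulation of size at most $N$, where $N\ge2$, then the face game has a protocol of length $O(\log^2N)+\lceil\log_2p\rceil$.*

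The proof is given at the end of this section.

### 3.1 Regular subspaces

A *circuit* of a subspace $W\subseteq\mathbb R^F$ is a nonzero vector of $W$ with minimal support. These supports are the circuits of a matroid $M(W)$. A vector $c$ *conforms* to $w$ if $c_ew_e>0$ whenever $c_e\ne0$. Every $w\in W$ is a sum of circuits that conform to it. The subspace is *regular* if each circuit is a multiple of a $0,\pm1$ vector.

We use the following standard facts [14, 17].

- The column space of a totally unimodular matrix is regular. Regularity is preserved by deleting coordinates and by requiring coordinates to be zero.
- The regular matroids are the matroids of regular subspaces. Two real subspaces with the same regular matroid differ by a nonzero scaling of each coordinate.

A *cycle* of a matroid is a disjoint union of circuits. In a regular matroid, the symmetric difference of two cycles is a cycle. We need Seymour's theorem in the tree form of Dinitz and Kortsarz; see also the statement in [11].

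**Theorem 6 (Seymour [16], Dinitz and Kortsarz [9])** *Let $M$ be a regular matroid on $F$. There are a tree $\mathcal T$ and matroids $M_\theta$ on sets $F_\theta$, $\theta\in\mathcal T$, of total size polynomial in $|F|$, with the following properties.*

*(i) Each $M_\theta$ is graphic, cographic, or obtained from the rank $5$ regular matroid $R_{10}$ by deleting elements and adding parallel elements.*

*(ii) Sets $F_\theta$ of distinct nonadjacent nodes are disjoint. For adjacent nodes, their intersection is empty, a single element, or a three-element circuit of both matroids.*

*(iii) $F$ consists of the elements of $\hat F=\bigcup_\theta F_\theta$ that lie in exactly one $F_\theta$. The cycles of $M$ are the sets $C\cap F$, where $C\subseteq\hat F$ and $C\cap F_\theta$ is a cycle of $M_\theta$ for every $\theta$.*

We call the intersections in (ii) the *shared sets*. They are pairwise disjoint, because $\mathcal T$ has no triangle.

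Choose regular subspaces $W_\theta$ with $M(W_\theta)=M_\theta$. In the graphic case take the circulations of a digraph, and in the cographic case take its potential differences. By changing signs of coordinates, we may assume that $W_\theta$ contains the characteristic vector $\mathbf 1_\Delta$ of each three-element shared set $\Delta\subseteq F_\theta$. Define

$$\hat W=\{w\in\mathbb R^{\hat F}\mid w_{F_\theta}\in W_\theta,\ \theta\in\mathcal T\},\qquad W'=\{w_F\mid w\in\hat W\}.$$

**Lemma 7** *Let $w\in W'$ and $w_{e_0}\ne0$. There is a $0,\pm1$ vector $c\in\hat W$ such that*

*(i) $c_{e_0}\ne0$ and $c_F$ conforms to $w$;*

*(ii) each $c_{F_\theta}$ is zero or a circuit of $W_\theta$;*

*(iii) $c$ has at most one nonzero entry in each shared set.*

*Proof:* Extend $w$ to $\hat w\in\hat W$. By adding multiples of the vectors $\mathbf 1_\Delta$, we may assume that the median of the three entries of $\hat w$ on each $\Delta$ is zero.

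We claim that a $0,\pm1$ circuit $c'$ of $W_\theta$ that conforms to $\hat w$ has at most one nonzero entry on each $\Delta$. Otherwise its entries on $\Delta=\{e_1,e_2,e_3\}$ are $(1,0,-1)$, in a suitable order. The vector $c'-\mathbf 1_\Delta$ then has entries $(0,-1,-2)$ there. Write it as a sum of conforming circuits. By regularity, one of them contains $e_3$ and not $e_2$. Its support lies in $\mathrm{supp}(c')\setminus\{e_1\}$, a contradiction.

Root $\mathcal T$ at the node containing $e_0$. At the root choose a $0,\pm1$ circuit through $e_0$ that conforms to $\hat w$. Now proceed downwards. If the vector chosen at a node vanishes on the set shared with a child, choose zero at the child. Otherwise it is nonzero on exactly one element of that set, and at the child we choose a conforming $0,\pm1$ circuit through this element. By the claim, the chosen vectors agree on the shared sets. $\square$

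**Lemma 8** $M(W')=M$.

*Proof:* By Lemma 7 and Theorem 6(iii), the support of each nonzero vector of $W'$ contains a nonempty cycle of $M$.

Conversely, write a circuit of $M$ as $C\cap F$, as in Theorem 6(iii). Taking symmetric differences with the sets $\Delta$, we may assume that $C$ has at most one element in each shared set. Starting from an element of $C\cap F$, repeat the downward construction with circuits contained in the cycles $C\cap F_\theta$. Choose the sign of each to agree with its parent. This gives a nonzero vector of $W'$ supported in $C\cap F$. Hence the two matroids have the same dependent sets. $\square$

### 3.2 Finding an entry of opposite sign

**Lemma 9** *Let $W\subseteq\mathbb R^F$ be regular, let $|F|\le N$ with $N\ge2$, and let $e_0\in F$. Suppose that Bob holds $w\in W$ and Alice holds $w^*\in W^\perp$, with $w_{e_0}w^*_{e_0}>0$. Then they can find $e\in F$ with $w_ew^*_e<0$ using $O(\log^2N)$ bits.*

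*Proof:* Apply Theorem 6 to $M(W)$. By Lemma 8, $W$ and $W'$ differ by a scaling of coordinates. Scaling $w$, and scaling $w^*$ inversely, preserves the products $w_ew^*_e$. So we may assume $W=W'$.

Bob computes the vector $c$ of Lemma 7. Alice extends $w^*$ by zeros to a vector of $\hat W^\perp$. She writes this vector as $\sum_\theta w^\theta$, where $w^\theta\in W_\theta^\perp$ is supported on $F_\theta$.

Call $c_ew^\theta_e$ the *product* of $e$ at $\theta$. The products at a node sum to zero, and a shared element has opposite products at its two nodes. It suffices to find an element of $F$ with negative product.

Root $\mathcal T$ at the node containing $e_0$. Call a node *positive* if it is the root, or if an element shared with its parent has positive product at that node. A *round* will mean an exchange of $O(\log N)$ bits. By Lemma 7(iii), one round decides whether a given node is positive and, if so, identifies an element with positive product there.

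**Claim:** *Let $\theta$ be positive, and give the elements of $F_\theta$ positive weights $\omega_e$ with sum $\Omega$. The players can find an element $e$ with negative product at $\theta$ in $O(1+\log(\Omega/\omega_e))$ rounds.*

If $M_\theta$ has rank at most $5$, Bob sends the at most six nonzero entries of $c_{F_\theta}$, and Alice chooses one.

Otherwise one player holds a circulation and the other a potential on a common digraph. The first player takes a cycle that follows the direction of the circulation and contains the known element with positive product. On each arc of this cycle, the product has the sign of the increase in potential. So the potential decreases along the path formed by the other arcs.

The first player names an arc of this path, with its direction, such that the parts before and after it each carry at most half the weight of the path. The second player names one of the three parts along which the potential decreases. If it is the named arc they stop, and otherwise they continue in that part. Each round halves the weight, which proves the claim.

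The players now maintain a subtree $\mathcal T'$, initially $\mathcal T$, with two properties: its top node is positive, and every positive child of a node of $\mathcal T'$ belongs to $\mathcal T'$. Give each node the weight $1+|F_\theta|$, and let $\omega$ be the total weight of $\mathcal T'$. Let $\theta$ be a deepest node whose subtree in $\mathcal T'$ weighs more than $\omega/2$.

If $\theta$ is not positive, they delete its subtree.

If $\theta$ is positive, they apply the claim. An element shared with a child in $\mathcal T'$ gets the weight of the subtree of $\mathcal T'$ at that child, and every other element gets weight $1$. Thus $\Omega\le3\omega$. By Lemma 7(iii), the element $e$ that they find is not shared with the parent of $\theta$. If $e\in F$ they are done. Otherwise $e$ is shared with a positive child, which lies in $\mathcal T'$. They replace $\mathcal T'$ by the subtree at this child, of weight $\omega_e\le\omega/2$.

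Each step but the last reduces the weight from $\omega$ to some $\omega'\le\omega/2$ in $O(\log(\omega/\omega'))$ rounds, and the last takes $O(\log N)$ rounds. The total is $O(\log N)$ rounds. $\square$

*Proof of Theorem 5.* Let (1) be the formulation, and choose $\mu^0\in Q$ with $\pi(\mu^0)=x^0$. Let $F$ index the inequalities that are tight at $\mu^0$. The subspace

$$W=\{A_F\nu\mid A'\nu=0\}$$

is regular. Each function $g_h\circ\pi$ attains its minimum $0$ over $Q$ at $\mu^0$. By linear programming duality there are vectors $\lambda^h\in\mathbb R_+^F$ such that

$$g_h(\pi(\mu^0+\nu))=\lambda^h\cdot A_F\nu\qquad\text{whenever }A'\nu=0.\tag{2}$$

Bob writes $x=\pi(\mu^0+\nu)$ with $\mu^0+\nu\in Q$, and puts $w=A_F\nu\ge0$. Since $g_0(x)>0$, he can announce an element $e_0$ with $\lambda^0_{e_0}>0$ and $w_{e_0}>0$.

Alice puts $Z=\bigcup_{h\in H}\mathrm{supp}(\lambda^h)$. Suppose that $w'=A_F\nu'$, with $A'\nu'=0$, is nonnegative and vanishes on $Z$. For small $\varepsilon>0$ the point $\mu^0+\varepsilon\nu'$ lies in $Q$, and by (2) its image lies in Alice's face. Hence $g_0$ vanishes at that image, and $w'_{e_0}=0$. By Farkas' lemma, Alice can therefore find $w^*\in W^\perp$ with $w^*_e\ge0$ for all $e\notin Z$, and with $w^*_{e_0}>0$ if $e_0\notin Z$.

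If $e_0\in Z$, let $e=e_0$. Otherwise Lemma 9 gives an element $e$ with $w_ew^*_e<0$. In both cases $e\in Z$ and $w_e>0$. Alice announces an index $h\in H$ with $\lambda^h_e>0$, and (2) gives $g_h(x)>0$. $\square$

## 4 A family of series-parallel sets

### 4.1 The sets and their game

Given an integer $m\ge2$, put

$$L=\lceil2m\log_2(32m)\rceil,\quad q=(m-1)L+1,\quad \tau=\frac1{32m},\quad r=96m,\quad R=\frac{128\,qr^2}{\tau}.$$

There are $m$ *blocks*. For each pair of distinct blocks we create $L$ *items*, and call the two blocks their *ends*. Number these items $1,\dots,\ell$, where $\ell=\binom m2L$, so that the smaller end is nondecreasing. Let $D_i$ be the set of items with an end at block $i$, and add to $D_1$ one further item, numbered $0$. Put

$$k=2^{\ell+1},\qquad u_j=2^j/k\quad(0\le j\le\ell),\qquad \beta=u_1+\dots+u_\ell .$$

The blocks are arranged in series, with block $i$ lying between variables $x_{i-1}$ and $x_i$. It consists of $R$ parallel *branches*. Branch $\rho$ has a variable $x_{i\rho j}$ for each $j\in D_i$. We write $\delta_{i\rho j}$ for the difference between $x_{i\rho j}$ and the preceding variable of the branch, where the first variable is preceded by $x_{i-1}$. Let $X^{SP}$ be the set defined by

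$$0\le\delta_{i\rho j}\le u_j\qquad i=1,\dots,m,\ \ \rho=1,\dots,R,\ \ j\in D_i,\tag{3}$$

$$\sum_{j\in D_i}\delta_{i\rho j}\le x_i-x_{i-1}\qquad i=1,\dots,m,\ \ \rho=1,\dots,R,\tag{4}$$

$$x_0=0,\qquad x_m\le\beta+z,\qquad z\in\{0,1\}.\tag{5}$$

The sum in (4) telescopes, so all these inequalities are difference constraints. The set is bounded. It describes a project whose activities have variable durations and whose deadline may be postponed by one unit.

Let $P^0$ be the polytope $X^{SP}\cap\{z=0\}$. Let $x^*$ be the point with $z=1$, all $\delta_{i\rho j}=u_j$, and equality in (4). At this point $x_m=2\beta+u_0<\beta+1$, so $x^*\in X^{SP}$.

We now describe a part of the face game of this set. An *assignment* gives each item $1,\dots,\ell$ to one of its two ends. Let $\Sigma_i=(D_i\setminus\{0\})\cup\{\bot\}$, a set of $q$ symbols. A *table* for block $i$ is a map from $\{1,\dots,R\}$ to $\Sigma_i$.

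- Alice holds an assignment, and a branch $a_i$ of each block. Let $A_i$ be the set of items that she gives to block $i$, with item $0$ added to $A_1$.
- Bob holds an assignment, and a table $y_i$ for each block. Let $B_i$ be the set of items that he gives to block $i$.

For $\sigma\in\Sigma_i$ define

$$B_i^\sigma=\begin{cases}(B_i\setminus\{\sigma\})\cup\{j\in D_i\mid j<\sigma\}&\text{if }\sigma\in B_i,\\ B_i&\text{otherwise.}\end{cases}$$

In words, Bob may trade one of his items for all the lighter items of the block. In the *exchange game* the players must find a block $i$ and an item $j\in A_i\setminus B_i^{y_i(a_i)}$.

**Lemma 10** *Let $P$ be a polyhedron with $P^0\cup\{x^*\}\subseteq P\subseteq\mathrm{conv}(X^{SP})$. If $P$ has a TU formulation of size at most $N$, where $N\ge 2$, then the exchange game has a protocol of length $O(\log^2N+\log m)$.*

*Proof:* Consider the face game with $g_0=1-z$ and $g_{i\rho j}=u_j-\delta_{i\rho j}$. These functions are nonnegative on $P$ and vanish at $x^*$. Their number is polynomial in $m$.

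Alice takes $H=\{(i,a_i,j)\mid 1\le i\le m,\ j\in A_i\}$. A point of $X^{SP}$ at which her functions vanish has $x_m\ge\sum_iu(A_i)=\beta+u_0$, and hence $z=1$. Every point of her face of $P$ is a convex combination of such points, so $g_0$ vanishes on that face.

Bob takes the point with $z=0$ and $x_i-x_{i-1}=u(B_i)$ in which $\delta_{i\rho j}=u_j$ for $j\in B_i^{y_i(\rho)}$, and $\delta_{i\rho j}=0$ otherwise. Each item outweighs all lighter items together, so $u(B_i^\sigma)\le u(B_i)$ and (4) holds. Also $x_m=\beta$. So this point lies in $P^0$.

An answer to the face game on these inputs is an answer to the exchange game, and Theorem 5 applies. $\square$

### 4.2 A lower bound for the exchange game

**Theorem 11** *Every protocol for the exchange game has length greater than $m/2-1$.*

The adversary will keep Alice's excess weight in a block about which the protocol knows little. When the protocol learns too much about that block, the excess is passed to another block by means of an item that the two players assign differently. Two lemmas make this possible.

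The *density* $\mathrm{dens}(X)$ of a subset $X$ of a finite set is the fraction of that set which it contains. Deleting coordinates from a subset of a product never decreases its density.

**Lemma 12** *Fix a block $i$ and a symbol $\sigma\in\Sigma_i$. Let $T$ be a uniformly random set of $r$ branches, and let $\Lambda(T)$ be the set of tables equal to $\sigma$ on $T$.*

*(i) A set of branches of density at least $\tau$ meets $T$ with probability at least $7/8$.*

*(ii) A set of tables of density at least $\tau$ meets $\Lambda(T)$ with probability at least $7/8$.*

*Proof:* In (i) the probability of a miss is at most $(1-\tau)^r\le e^{-3}<1/8$.

For (ii), let $Y$ be the set of tables. Let $\chi(T)$ be the indicator of the event $Y\cap\Lambda(T)=\emptyset$, and let $\varepsilon$ be its probability. For a table $y$ put

$$f(y)=\mathbb E_T\big[\chi(T)\,q^r\,\mathbf 1(y\in\Lambda(T))\big].$$

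For uniformly random $y$, the mean of $f$ is $\varepsilon$. If $T'$ is an independent copy of $T$, then

$$\mathrm{Var}(f)=\mathbb E\big[\chi(T)\chi(T')(q^{|T\cap T'|}-1)\big]\le\mathbb E\,q^{|T\cap T'|}-1 .$$

A given set of $h$ branches lies in $T'$ with probability at most $(r/R)^h$. Expanding $(1+(q-1))^{|T\cap T'|}$, we obtain

$$\mathbb E\,q^{|T\cap T'|}\le(1+qr/R)^r\le1+2qr^2/R=1+\tau/64 .$$

Since $f$ vanishes on $Y$, we also have $\mathrm{Var}(f)\ge\tau\varepsilon^2$. Hence $\varepsilon\le1/8$. $\square$

**Lemma 13** *Let $\mathcal S\subseteq\{0,1\}^K$ have density greater than $(2/3)^L$, and let $j_1,\dots,j_L$ be distinct elements of $K$. For some $h$, the following set has density at least $\mathrm{dens}(\mathcal S)/2$: the strings on $K\setminus\{j_1,\dots,j_h\}$ that extend both to a member of $\mathcal S$ with $0$ in position $j_h$ and to a member with $1$ in that position.*

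*Proof:* Let $\mathcal S_h$ be obtained from $\mathcal S$ by deleting the coordinates $j_1,\dots,j_h$, and let $\gamma_h$ be its density. Since $(2/3)^L<\gamma_0\le\dots\le\gamma_L\le1$, there is an $h$ with $\gamma_h\le\frac32\gamma_{h-1}$. The set in the statement has $|\mathcal S_{h-1}|-|\mathcal S_h|$ elements. Its density is thus $2\gamma_{h-1}-\gamma_h\ge\gamma_{h-1}/2\ge\gamma_0/2$. $\square$

*Proof of Theorem 11.* Suppose that a protocol has length $c\le m/2-1$.

For a block $t$, let $K_t$ be the set of items among $1,\dots,\ell$ whose two ends are at least $t$. This is a final segment of the numbering.

A *line* in a product of finite sets is obtained by fixing all coordinates but one. A nonempty subset of the product is *thick* if it contains at least a fraction $\tau$ of every line that it meets.

A *state* consists of the following data.

- A node of the protocol.
- A nonempty set $J$ of *open* blocks. The other blocks are *closed*, and we write $t=\min J$.
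- A symbol $\sigma_i\in\Sigma_i\setminus K_t$ for each block $i$, equal to $\bot$ when $i$ is open.
- A nonempty set $\mathcal S$ of assignments of $K_t$.
- For each $s\in\mathcal S$, a set $\mathcal A_s$ of inputs of Alice and a set $\mathcal B_s$ of inputs of Bob.
- Positive numbers $\xi$ and $\eta$.

Let $X_s$ be the set of vectors $(a_i)_{i\in J}$ that occur in $\mathcal A_s$, and $Y_s$ the set of vectors $(y_i)_{i\in J}$ that occur in $\mathcal B_s$. We require the following.

**S1)** For each $s\in\mathcal S$, the product $\mathcal A_s\times\mathcal B_s$ lies in the rectangle of the node. All assignments in $\mathcal A_s$ and $\mathcal B_s$ agree with $s$ on $K_t$.

**S2)** For each $s\in\mathcal S$, the sets $X_s$ and $Y_s$ are thick, with densities at least $\xi$ and $\eta$ respectively.

**S3)** For all $s,s'\in\mathcal S$ and every pair in $\mathcal A_s\times\mathcal B_{s'}$,

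$$y_i(a_i)=\sigma_i\ \text{ for } i\notin J,\qquad\qquad A_i\setminus K_t\subseteq B_i^{\sigma_i}\ \text{ for } i\ne t.$$

At the root there is a state in which all blocks are open, all inputs are present, and $\xi=\eta=\mathrm{dens}(\mathcal S)=1$.

**Claim 1** *In any state, a pair in $\mathcal A_s\times\mathcal B_s$ has no correct answer in a closed block.*

Let $i$ be closed. By S1), $A_i\cap K_t=B_i\cap K_t$. This set lies in $B_i^{\sigma_i}$, because $\sigma_i\notin K_t$. Together with S3), this gives $A_i\subseteq B_i^{y_i(a_i)}$.

**Claim 2** *Suppose that $|J|\ge2$, $i\in J$ and $\mathrm{dens}(\mathcal S)>(2/3)^L$. Suppose that, after coordinate $i$ is deleted, all the sets $X_s$ have density at least $\xi'$ and all the sets $Y_s$ have density at least $\eta'$. Then there is a state at the same node with open blocks $J\setminus\{i\}$ and numbers $\xi'/2$, $\eta'/2$, in which the density of $\mathcal S$ has dropped by a factor of at most $4$.*

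If $i\ne t$, we keep $\sigma_i=\bot$ and omit the first of the following two steps.

*Passing the excess.* Let $i=t$, and let $t'$ be the next open block. Apply Lemma 13 to $\mathcal S$ and to the items $j_1<\dots<j_L$ with ends $t$ and $t'$. By averaging, we can fix an assignment $\alpha$ of

$$K_t\setminus(K_{t'}\cup\{j_1,\dots,j_h\})$$

and a set $\mathcal S'$ of assignments of $K_{t'}$, of density at least $\mathrm{dens}(\mathcal S)/2$, with the following property. Each $s\in\mathcal S'$ has two extensions $s^A,s^B\in\mathcal S$ that agree with $\alpha$, where $s^A$ gives $j_h$ to $t'$ and $s^B$ gives $j_h$ to $t$.

Replace $\mathcal S$ by $\mathcal S'$, attach to $s$ the sets $\mathcal A_{s^A}$ and $\mathcal B_{s^B}$, and put $\sigma_t=j_h$. Condition S1) holds for $K_{t'}$ because a rectangle is a product. We check the inclusions in S3), with $t'$ in place of $t$.

Let $i'\notin\{t,t'\}$. The items of $A_{i'}$ outside $K_t$ lie in $B_{i'}^{\sigma_{i'}}$ by the old condition. Its items in $K_t\setminus K_{t'}$ are assigned by $\alpha$, so they lie in $B_{i'}$, and they differ from $\sigma_{i'}$.

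For block $t$ we have $j_h\in B_t\setminus A_t$. Thus $B_t^{j_h}$ contains every item of $A_t$ below $j_h$. An item of $A_t\setminus K_{t'}$ above $j_h$ lies in the final segment $K_t$ and is assigned by $\alpha$. So it lies in $B_t^{j_h}$ as well.

*Fixing the symbol.* Choose $T$ as in Lemma 12 for the symbol $\sigma_i$. Keep only the inputs of Alice with $a_i\in T$ and the inputs of Bob with $y_i\in\Lambda(T)$, and close block $i$. Now $y_i(a_i)=\sigma_i$ for all remaining pairs.

By thickness and Lemma 12, each point of the projection of the old $X_s$ onto $J\setminus\{i\}$ survives with probability at least $7/8$. By Markov's inequality, at least half of these points survive with probability at least $3/4$. The same holds for $Y_s$. So, for some $T$, both events occur for at least half of the $s\in\mathcal S$. We keep these $s$.

The new sets are thick. Indeed, if a point of the old set passes the restriction on coordinate $i$, then so does every point of the old set on a line through it in another direction. This concludes the proof of the claim.

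Call a coordinate of $X_s$ or $Y_s$ *thin* if deleting it multiplies the density of that set by at least $8$.

**Claim 3** *Suppose that the node is not a leaf and that none of the sets $X_s$, $Y_s$ has a thin coordinate. Then there is a state at a child of the node, with the same open blocks, in which $\xi\eta$ has dropped by a factor of $4$ and $\mathrm{dens}(\mathcal S)$ by a factor of at most $2$.*

Assume that Alice speaks; the other case is identical. For each $s$, one of her two messages retains at least half of $X_s$. Choose a message that does so for at least half of the $s$. Keep these $s$, and the inputs that send this message.

Next, as long as some line meets the remaining part of $X_s$ in a nonzero fraction less than $\tau$, delete the points on that line and the corresponding inputs. Since no coordinate was thin, the old $X_s$ meets fewer than $8|X_s|/R$ lines in each direction. Each line is treated at most once, so fewer than $8m\tau|X_s|=|X_s|/4$ points are deleted. What remains is thick and contains at least a quarter of the old set. Conditions S1) and S3) pass to subsets. This concludes the proof of the claim.

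Starting at the root, we repeat the following until a leaf is reached.

a) If, for at least half of the $s\in\mathcal S$, neither $X_s$ nor $Y_s$ has a thin coordinate, keep these $s$ and apply Claim 3. This divides $\xi\eta$ by $4$, and $\mathrm{dens}(\mathcal S)$ by at most $4$.

b) Otherwise there are a player and a coordinate $i$ that is thin for this player for at least a fraction $1/(4m)$ of the $s$. Keep these $s$, and close $i$ by Claim 2 with $\xi'\eta'=8\xi\eta$. This doubles $\xi\eta$, and divides $\mathrm{dens}(\mathcal S)$ by at most $16m$.

Step a) occurs at most $c$ times. Since $\xi\eta\le1$ in every state, step b) occurs at most $2c\le m-2$ times. Hence at least two blocks are always open, and at every moment

$$\mathrm{dens}(\mathcal S)\ge4^{-c}(16m)^{-m}\ge(32m)^{-m}>(2/3)^L .$$

So the hypotheses of Claim 2 always hold, and we reach a state at a leaf.

Let $i$ be the block in the answer at this leaf. If $i$ is open, close it by one more application of Claim 2. By Claim 1, the rectangle of the leaf contains a pair with no correct answer in block $i$, a contradiction. $\square$

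## 5 The lower bounds

Write (3)–(5) as a system of difference constraints, replacing $x_0=0$ and $z\in\{0,1\}$ by $0\le z-x_0\le1$ and $x_0,z\in\mathbb Z$. Let $G$ be the bipartite graph given by Remark 3, with $I=\{x_0,z\}$. It is series-parallel, and its number of nodes is

$$n=\Theta(mRq)=\Theta(m^8\log^2m).$$

Its requirements lie in $[-1,0]$, and $\log_2k=\ell+1=O(m^3\log m)$. In particular $k\le2^{\sqrt n}$ for large $m$.

**Theorem 14** *For all sufficiently large $m$, every TU formulation of each of the following polyhedra has size at least $2^{n^{1/17}}$:*

*(i) any polyhedron $P$ with $P^0\cup\{x^*\}\subseteq P\subseteq\mathrm{conv}(X^{SP})$;*

*(ii) the polyhedron $\mathrm{conv}(S^{(G,I)})$, for the above series-parallel graph $G$ on $n$ nodes with $|I|=2$.*

*Proof:* If $P$ as in (i) has a TU formulation of size $N$, then Lemma 10 and Theorem 11 give $\log N=\Omega(\sqrt m)$. Since $n^{1/17}=o(\sqrt m)$, this proves (i).

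By Remark 3, $\mathrm{conv}(X^{SP})$ is a linear image of a face of $\mathrm{conv}(S^{(G,I)})$: delete the subdividing variables and subtract $x_0$ from all the others. So (ii) follows from (i) and Remark 1. $\square$

By Remark 2, the graph in (ii) cannot be replaced by a forest, and two integer variables cannot be replaced by one.

Balas [2] showed that the convex hull of two polytopes has an extended formulation whose size is linear in the sizes of their descriptions. In particular $\mathrm{conv}(X^{SP})$ has one of size $O(n)$. The next result shows that his theorem has no polynomial counterpart for TU formulations, even when one of the polytopes is a point.

**Corollary 15** *For infinitely many $n$ there are a polytope $P^0$, defined by $O(n)$ difference constraints and bounds, and a point $x^*$, such that $\mathrm{conv}(P^0\cup\{x^*\})$ has an extended formulation of size $O(n)$ but no TU formulation of size less than $2^{n^{1/17}}$.*

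*Proof:* Combine Theorem 14(i) with the theorem of Balas. $\square$

**Reductions to minimum cost flow** Dualizing the formulations of [5, 6] gives a flow problem on a fixed network whose supplies are linear in the objective. Reductions of this kind, and of the dual kind, need large networks.

**Corollary 16** *Let $m$ be sufficiently large, and let $v(c)$ be the minimum of the linear objective $c$ over $X^{SP}$. Suppose that a minimum cost flow problem on a fixed digraph $D$ satisfies one of the following conditions.*

*(i) The supplies and capacities are fixed, the costs are linear in $c$, and the optimal value is $v(c)$ for every $c$.*

*(ii) The costs are fixed, the supplies and the finite capacities are linear in $c$, and the optimal value is $-v(c)$ for every $c$.*

*Then $D$ has at least $\frac12\,2^{n^{1/17}}$ arcs.*

*Proof:* In case (i) let $Q$ be the polyhedron of feasible flows. In case (ii) let $Q$ be the feasible region of the dual linear program. In both cases $Q$ does not depend on $c$, and it has a totally unimodular description with at most two inequalities per arc.

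Moreover $v(c)=\min\{c\cdot\pi(\mu)\mid\mu\in Q\}$ for a linear map $\pi$ and all $c$. Hence $\pi(Q)=\mathrm{conv}(X^{SP})$, and Theorem 14 applies. $\square$

This answers the question of [18] for these two kinds of reduction. It does not cover reductions in which the network depends on the objective in other ways.

## 6 Final remarks

The exchange game is part of the Karchmer–Wigderson game [13] of the monotone Boolean function that is true when

$$\sum_{i=1}^m\ \max_{1\le\rho\le R}\ \sum_{j\in D_i}u_j\,\zeta_{i\rho j}>\beta,\qquad\zeta_{i\rho j}\in\{0,1\}.$$

So Theorem 11 shows that monotone circuits of fan-in two for this function have depth greater than $m/2-1$. With one branch per block it would be a weighted threshold function, and Beimel and Weinreb [3] showed that these have polylogarithmic monotone depth. This parallels the contrast between Theorem 14 and Proposition 4. That arithmetic on large numbers can be exponentially more powerful than monotone formulas was shown earlier, for a different explicit function and by an algebraic method, by de Rezende et al. [8].

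We have not tried to optimize the exponent $1/17$. In terms of the denominator, our bound is at least $2^{(\log k)^{1/7}}$, while the formulation of [6] has size $k|E|$. We have not closed this gap, and we expect the upper bound to be nearer the truth.

**Conjecture 17** *There is an $\varepsilon>0$ such that, for infinitely many $k$, some set $S^{(G,I)}$ with $(\log k)^{O(1)}$ nodes and denominator $k$ has a convex hull with no TU formulation of size less than $k^\varepsilon$.*
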